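# Evolution of Cooperation beyond the Degree Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak selection and death-birth updating, the fate of cooperation on a network is decided by its critical benefit-to-cost ratio $b^*$. A mean-field formula predicts $b^*$ from two moments of the degree sequence. In this paper we ask how much the wiring can matter once the degrees are known. For unweighted networks with any degree distribution, we prove that the mean-field hypothesis holds on average with relative error $O(\epsilon)$ whenever an explicit spectral parameter $\epsilon$ is small. This order is optimal. We also find the leading correction on expanders with comparable degrees and few common neighbors. We then consider the dense Stochastic Block Model (SBM) with equal groups of internal density $1/2\le p<1$, and add the inter-community links in random order. With probability tending to one, a single link turns cooperation into spite, and the mean-field formula either identifies that link or is exactly one link late. We calculate the limiting probability that it is late, which is $1/8$ for $p=1/2$. As a byproduct, asymptotically half of all labeled graphs can favor cooperation.

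---

The number of social contacts is the best-known predictor of cooperation on networks. On regular graphs, the degree and the population size determine $b^*$ [1,2]. On heterogeneous graphs, both the mean degree [1] and the mean degree of a neighbor [3] have been proposed as the threshold, whereas the exact value depends on the whole network through coalescing random walks [4]. Fotouhi, Momeni, Allen and Nowak [5] assumed that all remeeting times of these walks are equal. They obtained a formula that involves only the degrees, found it numerically accurate on ten network families, and used it to predict a transition from cooperation to spite in the SBM. Yet the formula cannot distinguish a community structure from any other wiring with the same degrees, and degree-preserving rewiring of an empirical network does change $b^*$ [6].

Here we measure what the formula misses. We bound its error on well-connected networks with arbitrary degrees (Theorem 1), and find the leading error on expanders with comparable degrees and few common neighbors (Theorem 2). We then show that, in the dense SBM with equal groups and $1/2\le p<1$, it locates the transition to within one link out of order $N^2$ (Theorem 3).

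The closest earlier results concern global time scales. The same two degree moments govern mean-field consensus times [7] and enter bounds on coalescence times [8]. For walkers that move simultaneously, Sakumoto and Ohsaki [9] estimate meeting times under an assumed law for the meeting place. Van Belle and Klimovsky prove the mean-field value of the stationary meeting time under a perturbative condition, and obtain its fluctuations on Erdős–Rényi (ER) graphs [10]. The ratio $b^*$ instead depends on how remeeting times vary among nodes, and this variation is what we control. Our device of splitting off the leading term of a spectral sum is similar to the treatment of hitting times in [11].

We consider the donation game with unit cost, averaged payoffs and death-birth updating, in the limit of weak selection. The network is a connected simple graph with $N\ge3$ nodes. Node $x$ has neighborhood $\mathcal N_x$ and degree $k_x$, and $P$ is the transition matrix of the simple random walk. We write

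$$\mu_j=\frac1N\sum_xk_x^j,\quad W=N\mu_1,\quad \pi_x=\frac{k_x}{W},\quad p_x=P^2_{xx},\quad w_x=k_xp_x=\sum_{y\in\mathcal N_x}\frac1{k_y}.$$

Note that $\sum_xw_x=N$. The pair walk, in which one of two walkers moves at each step, acts on matrices by $\mathcal PF=\frac12(PF+FP^\top)$. The meeting times $T_{xy}$ and the remeeting times $\tau_x>0$ satisfy

$$T-\mathcal PT=\mathbf 1\mathbf 1^\top-\operatorname{diag}(\tau),\qquad T_{xx}=0. \tag{1}$$

We use the following results of [4]:

$$\sum_x\pi_x^2\tau_x=1,\qquad b^*=\frac{\sum_x\pi_x\tau_x-2}{\sum_x\pi_xp_x\tau_x-2}. \tag{2}$$

The numerator is positive. If the denominator is positive, cooperation is favored for $b>b^*$. If it is negative, the network promotes spite. The mean-field formula of [5] replaces every $\tau_x$ by the constant $\tau_0$:

$$\tau_0=\frac1{\sum_x\pi_x^2}=\frac{N\mu_1^2}{\mu_2},\qquad b^*_{\rm MF}=\frac{\tau_0-2}{\tau_0/\mu_1-2}. \tag{3}$$

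We first obtain an exact equation for $\tau$ alone. An equivalent reduction underlies the algorithm of [6]. Let $H_t=e^{-t(I-P)}$ and $\bar\tau=\sum_{x,y}\pi_x\pi_yT_{xy}$. By (1), the derivative of $H_tTH_t^\top$ is $2[H_t\operatorname{diag}(\tau)H_t^\top-\mathbf 1\mathbf 1^\top]$. Integrating the diagonal entries and using (2), we get

$$\Gamma\tau=\bar\tau\mathbf 1,\qquad \Gamma_{xy}=2\int_0^\infty\big[H_t(x,y)^2-\pi_y^2\big]dt. \tag{4}$$

Let $1=\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of $P$, with eigenvectors $\phi_i$ orthonormal for the product $\sum_xk_xf_xg_x$. Then $H_t(x,y)=e^{-t}I_{xy}+(1-e^{-t})\pi_y+R_t(x,y)$, where

$$R_t(x,y)=k_y\sum_{i\ge2}r_t(\lambda_i)\phi_i(x)\phi_i(y),\qquad r_t(\lambda)=e^{-t}(e^{t\lambda}-1).$$

Expanding the square in (4) gives $\Gamma s+3(\sum_y\pi_y^2s_y)\mathbf 1=s+\mathcal Ms$ for every vector $s$, with

$$(\mathcal Ms)_x=\beta_xs_x+2\int_0^\infty\sum_yR_t(x,y)^2s_y\,dt+4\int_0^\infty(1-e^{-t})\sum_yR_t(x,y)\pi_ys_y\,dt \tag{5}$$

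and $\beta_x=\sum_{j\ge2}2^{1-j}P^j_{xx}\le1/k_{\min}$. Hence

$$\tau+\mathcal M\tau=\theta\mathbf 1,\qquad \theta=\bar\tau+3. \tag{6}$$

Our first task is to show that $\mathcal M\tau$ is small on average, without comparing the degrees of different nodes. Let $a$ be the algebraic connectivity, that is, the second-smallest eigenvalue of the combinatorial Laplacian. Let $t_{\rm rel}=1/\gamma=\max\{1,(1-\lambda_2)^{-1}\}$, and define

$$\epsilon=\min\left\{\frac1a\Big(1+\frac{k_{\max}}{\tau_0}\Big),\ \frac{t_{\rm rel}}{k_{\min}}\right\}. \tag{7}$$

For a vector $f$, let $\bar f$ be its unweighted mean and $\mathcal E(f)$ the sum of $(f_x-f_y)^2$ over links. Call $f$ centered if $\sum_x\pi_xf_x=0$. For centered $f$, the Poincaré inequalities read

$$\mathcal E(f)\ge a\sum_x(f_x-\bar f)^2,\qquad \mathcal E(f)\ge\gamma\sum_xk_xf_x^2.$$

Comparing the two Rayleigh quotients, and testing the first on the indicator of a node, gives $\gamma k_{\min}\le a\le2k_{\min}$ and $t_{\rm rel}\le2k_{\max}/a$. Also, $\tau_0\ge W/k_{\max}\ge k_{\min}$. For centered $f$, the Cauchy–Schwarz inequality gives

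$$\bar f^2=\Big[\sum_x\pi_x(f_x-\bar f)\Big]^2\le\frac{\mathcal E(f)}{a\tau_0},\qquad \bar f^2\le\frac1N\sum_xf_x^2\le\frac{t_{\rm rel}\,\mathcal E(f)}{Nk_{\min}}.$$

Whichever term attains the minimum in (7), it follows that

$$\frac1a\le\epsilon,\qquad\frac1{k_{\min}}\le2\epsilon,\qquad t_{\rm rel}\le2\epsilon\tau_0,\qquad k_{\max}\bar f^2\le\epsilon\,\mathcal E(f). \tag{8}$$

Now define $K_{xy}=\int_0^\infty e^{\gamma t}R_t(x,y)^2dt$. Reversibility gives $k_x^2K_{xy}=k_y^2K_{yx}$. If $s\ge0$ and $\sum_y\pi_y^2s_y=1$, then

$$\Big|\sum_yR_t(x,y)\pi_ys_y\Big|\le\Big[\sum_yR_t(x,y)^2s_y\Big]^{1/2}\le\frac{e^{-\gamma t}}2+\frac{e^{\gamma t}}2\sum_yR_t(x,y)^2s_y.$$

For such $s$, Equations (5) and (8) yield

$$|(\mathcal Ms)_x|\le2\epsilon s_x+4(Ks)_x+4\epsilon\tau_0. \tag{9}$$

We bound two weighted column sums of $K$, using two facts. First, for $\lambda\le1-\gamma$,

$$\int_0^\infty e^{\gamma t}r_t(\lambda)^2dt=\frac{2\lambda^2}{(2-2\lambda-\gamma)(2-\lambda-\gamma)(2-\gamma)}\le\frac{2\lambda^2}{1-\lambda}. \tag{10}$$

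Second, if a linear functional $v$ satisfies $v(f)^2\le c\,\mathcal E(f)$ for all centered $f$, then

$$\sum_{i\ge2}\frac{v(\phi_i)^2}{1-\lambda_i}\le c, \tag{11}$$

as one sees by taking $f=\sum_{i\ge2}v(\phi_i)\phi_i/(1-\lambda_i)$.

Take $v(f)=\sum_{z\in\mathcal N_y}f_z$, so that $v(\phi_i)=k_y\lambda_i\phi_i(y)$. By (8), $v(f)^2\le2k_y\sum_z(f_z-\bar f)^2+2k_y^2\bar f^2\le4\epsilon k_y\mathcal E(f)$. Therefore

$$\sum_xk_xK_{xy}\le2\sum_{i\ge2}\frac{v(\phi_i)^2}{1-\lambda_i}\le8\epsilon k_y. \tag{12}$$

For the weights $w_x$, the inequality $f_x^2\le2f_z^2+2(f_x-f_z)^2$ gives

$$\sum_xw_xf_x^2=\sum_z\frac1{k_z}\sum_{x\in\mathcal N_z}f_x^2\le2\sum_zf_z^2+\frac{4\mathcal E(f)}{k_{\min}}\le2N\bar f^2+10\epsilon\,\mathcal E(f).$$

We apply this to $f=R_t(\cdot,y)$. By (10), $\int e^{\gamma t}\mathcal E(f)\,dt\le2k_y^2\sum_i\lambda_i^2\phi_i(y)^2=2w_y$. Put $h_y=k_y^{-1}\int e^{\gamma t}\bar f^2dt$. Orthonormality gives $\sum_yh_y=\sum_{i\ge2}\bar\phi_i^{\,2}\int e^{\gamma t}r_t(\lambda_i)^2dt$, which we bound by (8), (10) and (11) with $v(f)=\bar f$. We arrive at

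$$\sum_xw_xK_{xy}\le20\epsilon w_y+2Nk_yh_y,\qquad\sum_yh_y\le\frac{2\epsilon}{k_{\max}}. \tag{13}$$

Next we show that

$$\tau_0\le\theta\le(1+38\epsilon)\tau_0. \tag{14}$$

The form $\mathcal D(F,F')=\sum_{x,y}\pi_x\pi_yF_{xy}(F'-\mathcal PF')_{xy}$ is symmetric and positive semidefinite. By (1) and (2), $\mathcal D(T,T)=\bar\tau$, $\mathcal D(I,T)=1/\tau_0-1$ and $\mathcal D(I,I)=1/\tau_0$. The Cauchy–Schwarz inequality gives $\bar\tau\ge\tau_0-2$, which proves the lower bound.

For the upper bound, note that the kernel $g=H_t(x,y)/\pi_y-1$ is symmetric and positive semidefinite. By the Schur product theorem, so is the entrywise expression $g^2+2g$. Thus $\Gamma$ is self-adjoint and positive semidefinite for $\langle s,s'\rangle=\sum_x\pi_x^2s_xs'_x$. With $s=\tau_0\mathbf 1$, we have $0\le\langle s-\tau,\Gamma(s-\tau)\rangle=\langle s,\Gamma s\rangle-\bar\tau$. By (9),

$$\theta\le\langle s,s+\mathcal Ms\rangle\le(1+6\epsilon)\tau_0+4\tau_0^2\sum_{x,y}\pi_x^2K_{xy}.$$

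The summand is symmetric in $x,y$, and $\pi_x/\pi_y+\pi_y/\pi_x\ge2$. Hence the sum is at most $\sum_{x,y}\pi_x\pi_yK_{xy}$, which is at most $8\epsilon/\tau_0$ by (12). This proves (14).

Finally, let $M=\max_xk_x\tau_x$. By reversibility and (12), $k_x(K\tau)_x=k_x^{-1}\sum_yk_yK_{yx}\,k_y\tau_y\le8\epsilon M$. Equations (6) and (9) then give $M\le k_{\max}(\theta+4\epsilon\tau_0)+34\epsilon M$, so $M=O(k_{\max}\tau_0)$ for small $\epsilon$. In particular, $\sum_yh_yk_y\tau_y=O(\epsilon\tau_0)$. Let $\nu$ be either of the probability vectors $\pi$ and $w/N$, and put $Y=\sum_x\nu_x|\tau_x-\theta|$. Averaging (9) with (12) or (13), we get

$$Y=O(\epsilon)\Big(\sum_x\nu_x\tau_x+\tau_0\Big)=O(\epsilon)(Y+\tau_0).$$

For small $\epsilon$ this gives $Y=O(\epsilon\tau_0)$. Together with (14), we have proved the following.

**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ such that every connected simple graph with $\epsilon\le\epsilon_0$ satisfies*

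$$\sum_x\Big(\pi_x+\frac{w_x}N\Big)\Big|\frac{\tau_x}{\tau_0}-1\Big|\le C\epsilon,\qquad\text{and hence}\qquad b^*=\frac{\tau_0[1+O(\epsilon)]-2}{(\tau_0/\mu_1)[1+O(\epsilon)]-2}.$$

If $\epsilon\to0$ and $\tau_0/\mu_1$ stays away from $2$, it follows that $b^*/b^*_{\rm MF}=1+O(\epsilon)$. Since $\tau_0/\mu_1\ge N/k_{\max}$, we also get $b^*/\mu_1\to1$ whenever $\epsilon\to0$ and $k_{\max}=o(N)$. In this regime the threshold is the mean degree, however heavy the tail of the degree distribution.

Fast mixing is not required. If $k_{\max}^2\le W$, then $\epsilon\le2/a$, and $a$ cannot decrease when links are added. For large fixed $c$, a random $c$-regular graph has $a\ge c/2$ with probability tending to one [12]. We may therefore superimpose arbitrary communities on it. As long as the resulting network has $k_{\max}^2\le W$, Theorem 1 holds with error $O(1/c)$.

The hub term in (7) cannot be dropped. Take a clique of $n$ nodes and $n^2$ isolated nodes, and link all of them to $h$ hubs. Then $a\ge h$. As $n\to\infty$ with $h$ fixed, $\tau_0\to(2h+1)^2/h$ and the stationary mass of the clique tends to $1/(2h+1)$. Two walkers at distinct clique nodes meet or leave the clique with probability $(h+1)/(n-1+h)$ per step, so $\tau_x\ge(n-1)/(h+1)$ there. Thus $\sum_x\pi_x\tau_x/\tau_0\to\infty$, however large $h$ is.

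We now calculate the leading error. Consider a sequence of networks with $d=k_{\min}\to\infty$, $k_{\max}=O(d)$ and $t_{\rm rel}=O(1)$, in which any two nodes have $o(d)$ common neighbors. Then $\epsilon=O(1/d)$ and $P^2_{xy}=o(1/d)$ for $x\ne y$. Consequently $\pi_x\le P^4_{xx}=o(1/d)$, and so $d=o(N)$.

By (12) and reversibility, $\sum_yK_{xy}=O(1/d)$. For $\|s\|_\infty\le1$, the last term of (5) is at most $4(t_{\rm rel}\sum_yK_{xy}/\tau_0)^{1/2}=o(1/d)$ in absolute value. Hence $\|\mathcal M\|_{\infty\to\infty}=O(1/d)$. For $j\ge3$ we have $P^j_{xx}\le(P^2_{xx}P^4_{xx})^{1/2}$, so $\beta_x=p_x/2+o(1/d)$. Moreover, $|r_t(\lambda_i)-te^{-t}\lambda_i|\le t^2\lambda_i^2e^{-\gamma t}$ for $i\ge2$, which gives

$$\sum_y\big[R_t(x,y)-te^{-t}(P_{xy}-\pi_y)\big]^2\le\frac{k_{\max}}{k_x}\,t^4e^{-2\gamma t}P^4_{xx}.$$

Since $\sum_y(P_{xy}-\pi_y)^2=1/k_x+O(1/N)$ and $2\int t^2e^{-2t}dt=1/2$, we find $(\mathcal M\mathbf 1)_x=\frac12(p_x+1/k_x)+o(1/d)$. Solving (6) by a Neumann series and using (14), we can write $\tau_x=\tau_0(1+v_x)$, where

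$$v_x=\text{const}-\tfrac12(p_x+1/k_x)+o(1/d),\qquad v_x=O(1/d).$$

Because $\sum_x\pi_xp_x=1/\mu_1$ and $\mu_1/\tau_0\to0$, Equations (2) and (3) give $b^*/b^*_{\rm MF}=1-\mu_1\operatorname{Cov}_\pi(p_x,v_x)+o(1/d)$ and $b^*_{\rm MF}\sim\mu_1$. This proves our second result.

**Theorem 2.** *Consider connected simple graphs with $k_{\min}\to\infty$, $k_{\max}=O(k_{\min})$ and $t_{\rm rel}=O(1)$, in which the largest number of common neighbors of two distinct nodes is $o(k_{\min})$. Then*

$$b^*-b^*_{\rm MF}=\frac{\mu_1^2}2\operatorname{Cov}_\pi\Big(p_x,\ p_x+\frac1{k_x}\Big)+o(1).$$

As an example, take an SBM with two groups of sizes $\alpha_iN$ and link probabilities $c_{ij}d/N$. Here the constants $\alpha_i,c_{ij}>0$ are fixed, and $d$ is now a scale with $\log N\ll d\ll N$. The Chernoff and matrix Bernstein inequalities [13] show that, with probability tending to one, every node of group $i$ has $(1+o(1))c_{ij}\alpha_jd$ neighbors in group $j$, common neighborhoods have size $o(d)$, and the adjacency matrix is within $o(d)$ of its mean in norm. Theorem 2 therefore applies.

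Let $\lambda\in(-1,1)$ be the second eigenvalue of the stochastic matrix with rows proportional to $c_{ij}\alpha_j$. It is positive for assortative mixing and negative for disassortative mixing. The vector $f_x=1/k_x-1/\mu_1$ is centered, and is constant on groups up to $o(1/d)$. Hence $p_x-1/\mu_1=(Pf)_x=\lambda f_x+o(1/d)$, and

$$b^*-b^*_{\rm MF}=\tfrac12\lambda(1+\lambda)(\mu_1\mu_{-1}-1)+o(1). \tag{15}$$

When the groups have different mean degrees, $\mu_1\mu_{-1}-1$ has a positive limit. The relative error is then of order $\epsilon$ for $\lambda\neq0$, so the order in Theorem 1 is optimal. At given degrees, assortative communities raise the threshold in this model, and disassortative ones lower it. If also $d\ll\sqrt N$, then $b^*_{\rm MF}=\mu_1+o(1)$, and $\lambda<0$ gives $0<b^*<\mu_1$. Such networks are called super-promoters [14]. None occurred among the 1.3 million random graphs examined in [4].

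We turn to the transition from cooperation to spite. Fix $m\ge2$ and $1/2\le p<1$. Take $m$ groups of exactly $n=N/m$ nodes, and link each pair within a group independently with probability $p$. Then add the $L=\binom m2n^2$ inter-community links in uniformly random order, and let $G_\ell$ be the network after $\ell$ additions. The transition predicted in [5] is at $\ell/L\approx\hat q=(m-2p)/[2(m-1)]$. Define

$$g_x=w_x-\frac{2k_x^2}W,\qquad D=\sum_x\tau_xg_x,\qquad\Phi=\sum_xk_x\Big(k_x-\frac N2\Big)=-\frac W2\sum_xg_x.$$

By (2), $D/W$ is the denominator of $b^*$. The denominator of $b^*_{\rm MF}$ has the sign of $-\Phi$. The mean-field transition thus occurs at the first index $\ell_{\rm MF}$ for which $\Phi\ge0$. We compare the two transitions in terms of

$$\lambda=\frac{2p-1}{m-1},\qquad\psi=(m-1)\lambda^2,\qquad\omega=\frac{1-\psi}8\Big(1-\frac{\lambda\psi}{2-\lambda}\Big)+\frac{\psi(\lambda+\psi)}2. \tag{16}$$

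Since $0\le\psi\le\lambda<1$, we have $0<\omega\le(1-\psi)/8+\psi<1$.

Below, $\tilde O$ hides powers of $\log N$. We first work in the SBM with independent inter-community links of probability $q=\ell/L$, where each estimate fails with probability smaller than every power of $1/N$. The graph $G_\ell$ is this model conditioned on an event of probability at least $1/(L+1)$. The estimates therefore hold simultaneously for all the $G_\ell$ concerned.

Put $d=n[p+(m-1)q]$. By Hoeffding's inequality, the number of neighbors of each node in each group is within $\sqrt N\log N$ of its mean. Hence $g_x=1-2d/N+O(N^{-1/2}\log N)$ for all $x$. Outside the window $|q-\hat q|\le N^{-1/2}\log^2N$, both $-\Phi$ and, for connected graphs, $D$ therefore have the sign of $\hat q-q$.

From now on $q$ lies in this window, so that $2d/N=1+\tilde O(N^{-1/2})$. Write the adjacency matrix as $dB+X$, where $dB$ equals $p$ on the diagonal blocks and $q$ elsewhere. The matrix $B$ is symmetric and stochastic, and its nontrivial eigenvalues are $0$ and $\lambda_q=n(p-q)/d=\lambda+\tilde O(N^{-1/2})$. We have $\|X\|=\tilde O(\sqrt N)$ [13] and $\kappa_x:=k_x/d-1=(X\mathbf 1)_x/d=\tilde O(N^{-1/2})$. In operator norm,

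$$P=B+X/d-\operatorname{diag}(\kappa)B+\tilde O(1/N). \tag{17}$$

In particular, the network is connected and the nontrivial eigenvalues of $\mathcal P$ are bounded away from $\pm1$. After $r=\lceil\log^2N\rceil$ steps, the pair walk is stationary up to a relative error $O(N^{-10})$. Iterating (1) $r$ times and taking the diagonal gives

$$\tau_x+\sum_yQ_{xy}\tau_y=(r+\bar\tau)\big[1+O(N^{-10})\big],\qquad Q_{xy}=\sum_{j=2}^{r-1}2^{-j}\sum_{i=0}^j\binom jiP^i_{xy}P^{j-i}_{xy}. \tag{18}$$

To evaluate the row sums of $Q$, fix $x$. Call a vector simple if it is a combination, with bounded coefficients, of the indicators of the groups and of their intersections with $\mathcal N_x$. The entrywise product of two simple vectors is simple, and powers of $B$ preserve simple vectors with uniform bounds. Conditioning on the links at $x$, Hoeffding's inequality gives $f^\top Xf'=\tilde O(N)$ for simple $f,f'$. It follows that $f^\top\operatorname{diag}(\kappa)f'=(ff')^\top X\mathbf 1/d=\tilde O(1)$.

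Now let $f$ be the indicator of $\mathcal N_x$, and let $V$ be a product of at most $r$ factors $P$, $P^\top$ or $\operatorname{diag}(1+\kappa)^{-1}$. Replacing these factors by $B$, $B$ and $I$ changes $f^\top Vf$ by $\tilde O(1)$. Indeed, after expanding with (17), the terms linear in $X$ or $\kappa$ have just been bounded, and the remainder has operator norm $\tilde O(1/N)$. With $S_j=f^\top B^jf/k_x^2$, we obtain, for $i,l\ge1$ and $j\ge0$ in the range of (18),

$$\sum_yP^i_{xy}P^l_{xy}=S_{i+l-2}+\tilde O(N^{-2}),\qquad P^{j+2}_{xx}=(1+\kappa_x)S_j+\tilde O(N^{-2}). \tag{19}$$

Here $S_0=1/k_x$. For $j\ge1$, $S_j=(1+\lambda_q^j\psi_x)/N$, where $\psi_x=m\sum_i\eta_{xi}^2-1$ and $\eta_{xi}$ is the fraction of the neighbors of $x$ that lie in group $i$. Let $\xi_x$ be the fraction in its own group minus $np/d$. Then $\psi_x=(m-1)\lambda_q^2+2m\lambda\xi_x+\tilde O(1/N)$. Summing the geometric series, we get

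$$\sum_yQ_{xy}=\sum_{j=0}^{r-3}(1+2^{-j-1}\kappa_x)S_j+\tilde O(N^{-2})=e_0-u_x+\tilde O(N^{-2}),$$

where $e_0=\tilde O(1/N)$ does not depend on $x$, and

$$Nu_x=\frac12\Big(1-\frac{\lambda\psi}{2-\lambda}\Big)\kappa_x-\frac{2m\lambda^2}{1-\lambda}\,\xi_x.$$

Since $Q\ge0$ has row sums $\tilde O(1/N)$, Equation (18) now yields

$$\tau_x=\frac{r+\bar\tau}{1+e_0}\big[1+u_x+\tilde O(N^{-2})\big]. \tag{20}$$

We insert this into $D$. Let $\kappa'_x=(k_x^{\rm intra}-np)/d$, where $k_x^{\rm intra}$ counts the neighbors of $x$ in its own group. Then $\xi_x=\kappa'_x-(2p/m)\kappa_x+\tilde O(1/N)$. The sums of $\kappa_x$ and $\kappa'_x$ over any group are $\tilde O(1)$, so $\sum_xu_x=\tilde O(1/N)$ and $W=Nd+\tilde O(N)$. Equation (19) gives $w_x=1+\kappa_x+\tilde O(1/N)$, and therefore

$$g_x=(1-2d/N)-\kappa_x+\tilde O(1/N).$$

Up to $\tilde O(N)$, the sums $d^2\sum_x\kappa_x^2$ and $d^2\sum_x\kappa_x\kappa_x'$ are quadratic forms in the centered link indicators, with $O(N^3)$ nonzero bounded coefficients. By the Hanson–Wright inequality [13], they are within $\tilde O(N^{3/2})$ of their means. Using $2p=1+(m-1)\lambda$ and $2\hat q=1-\lambda$, we find, with errors $\tilde O(N^{-1/2})$,

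$$\sum_x\kappa_x^2\simeq1-\psi,\qquad\sum_x\kappa_x\kappa'_x\simeq\frac{4p(1-p)}m,\qquad\sum_x\kappa_x\xi_x\simeq-\frac{m-1}m(1-\lambda)(\lambda+\psi).$$

Hence $\sum_xu_xg_x=-4\omega/N+\tilde O(N^{-3/2})$. Combining this with (20) and $W=N^2/2+\tilde O(N^{3/2})$, we arrive at

$$D=-\frac{2(r+\bar\tau)}{W(1+e_0)}\Big[\Phi+\omega N+\tilde O(\sqrt N)\Big]. \tag{21}$$

Adding the link $xy$ increases $\Phi$ by $2(k_x+k_y)+2-N=N+\tilde O(\sqrt N)$. The bracket in (21) is therefore strictly increasing throughout the window, and the correction to mean-field theory amounts to a fraction $\omega$ of one link. Define the overshoot $U=\Phi(G_{\ell_{\rm MF}})/N$, which lies in $[0,1+o(1))$. By (21), $D<0$ from $\ell_{\rm MF}$ onward, and $D>0$ up to $\ell_{\rm MF}-2$. At $\ell_{\rm MF}-1$, the sign of $D$ is that of $1-\omega-U+o(1)$.

It remains to show that $U$ is asymptotically uniform. In this step, estimates need only hold with probability tending to one. Let $J=\lfloor N\log N\rfloor$, and let $\ell_0$ be the first index with $\Phi\ge-JN$. It lies in the window, and the size of the increments gives $\ell_{\rm MF}-\ell_0=J+\tilde O(\sqrt N)$. Condition on the process up to $\ell_0$, and put $z_x=k_x(G_{\ell_0})-N/2$. The identity

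$$\Phi=\sum_xz_x^2+\frac N2\sum_xz_x \tag{22}$$

gives $\sum_xz_x=\tilde O(N)$, so $z_x=d\kappa_x+\tilde O(1)$. Thus $z$ has group sums $\tilde O(N)$, and $\|z\|^2=\Theta(N^2)$.

Let $F$ be the adjacency matrix of the unused inter-community pairs. Its row sums are $(1-q)(N-n)+\tilde O(\sqrt N)$, and it is within $\tilde O(\sqrt N)$ in norm of a block-constant matrix. Hence $z^\top F\mathbf 1=\tilde O(N^2)$ and $z^\top Fz=\tilde O(N^{5/2})$. For a uniformly chosen unused pair $xy$, the variable $Z=z_x+z_y$ therefore satisfies

$$|Z|=\tilde O(\sqrt N),\qquad\mathbb EZ=\tilde O(1),\qquad\operatorname{Var}Z=\Theta(N).$$

Generate the later links by independent draws of such pairs, discarding repetitions. The first $2J$ draws contain $\tilde O(1)$ repetitions, so link $\ell_{\rm MF}$ arrives at a draw $j^*=J+\tilde O(\sqrt N)$. Let $c_x(j)$ count the draws among the first $j$ that contain $x$. It is $\tilde O(1)$ for $j\le2J$. By (22), modulo $N$,

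$$NU\equiv\Phi(G_{\ell_0})+2\sum_{i\le j^*}Z_i+\sum_xc_x(j^*)^2+\tilde O(\sqrt N),$$

where the error accounts for the repetitions. Replacing $j^*$ by $J$ changes the right side by $o(N)$. For the first sum this follows from Kolmogorov's maximal inequality over $|j-J|\le N^{3/5}$, and for the second from the bound on $c_x$. By the Efron–Stein inequality, $\sum_xc_x(J)^2$ has variance $\tilde O(N)$. Thus, modulo $1$, $U$ equals a constant plus $(2/N)\sum_{i\le J}Z_i+o(1)$. For every fixed integer $h\ne0$,

$$\big|\mathbb E\,e^{4\pi\mathrm ihZ/N}\big|^J=\big[1-\Theta(1/N)\big]^J\longrightarrow0.$$

All nonzero Fourier coefficients of $U$ modulo $1$ tend to zero, so $U$ converges in law to the uniform distribution on $[0,1]$. This completes the proof of our third result.

**Theorem 3.** *Fix $m\ge2$ and $1/2\le p<1$, and let $N\to\infty$ with $m$ groups of equal size. With probability tending to one, there is an index $\ell^*$ such that $0<b^*<\infty$ for every connected $G_\ell$ with $\ell<\ell^*$, and $b^*<0$ for every $\ell\ge\ell^*$. With $\omega$ given by (16),*

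$$\Pr(\ell_{\rm MF}=\ell^*)\to1-\omega,\qquad\Pr(\ell_{\rm MF}=\ell^*+1)\to\omega.$$

For $p=1/2$, the mean-field formula identifies the decisive link with limiting probability $7/8$. For the examples studied in [5], with $p=0.8$, this probability is about $0.76$ for $m=2$ and $0.87$ for $m=4$.

The derivation of (21) also applies to the ER model with link probability $1/2$, using a single group and $\lambda=\psi=0$. With $z_x=k_x-N/2$, we have $\sum_xz_x^2=N^2/4+\tilde O(N^{3/2})$. Equation (22) then shows that $\Phi/N$ equals the deviation of the number of links from its mean, up to $\tilde O(\sqrt N)$. This deviation is asymptotically normal, with standard deviation of order $N$. Hence the proportion of labeled graphs on $N$ nodes with $0<b^*<\infty$ tends to $1/2$.

The results carry over to arbitrary symmetric $2\times2$ games, in which the network enters the weak-selection comparison of the two strategies only through the structure coefficient $\sigma=(b^*+1)/(b^*-1)$ [15]. Since $|b^*|>1$ [14], the link $\ell^*$ is also the one at which $\sigma$ drops below $1$.

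We have shown that, when $\epsilon$ is small and the network is away from the transition, the degrees determine $b^*$ up to a relative error $O(\epsilon)$. In the two-group model with unequal degrees, the sign of the remaining effect follows the assortativity. In the dense SBM with equal groups, the wiring shifts the transition by at most one link with probability tending to one, so the phase boundary found in [5] is set by the degrees. Our estimates do not cover networks of small bounded degree, where $\epsilon$ is not small. Theorem 3 also leaves open the law of the shift when the group sizes are random.
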